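\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\Ec}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{Minimax Regret of Spectrum Allocation under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller repeatedly assigns $c$ radio channels to $n$ interfering links and observes only the total throughput. Radio conditions are chosen by an oblivious adversary. The best known upper and lower bounds on the regret differ by the square root of a logarithm of the problem size. We close this gap under full interference: for large horizons $T$, the minimax regret is $\Theta(\min(n,c)^{3/2}\sqrt{ncT})$. For any conflict graph of average degree $\Delta$, we prove the upper bound $O(n^2\sqrt{(c+\Delta\log c)T})$, which is optimal for $\Delta$ up to about $c/\log c$. More generally, the regret is $O(m^{3/2}\sqrt{dT})$ when the actions are bipartite matchings or matroid bases with at most $m$ out of $d$ items. The proofs combine a new potential function with rounding schemes whose covariance is well conditioned outside a subspace of small dimension.
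\end{abstract}

\section{Introduction}

A wireless network with access to many channels has to find out which channels suit which links, and it can only do so by transmitting. Lelarge, Proutiere and Talebi \cite{LPT} cast this task as a linear bandit problem whose actions are the partial colourings of a conflict graph. We study the most demanding version of their problem, in which radio conditions are arbitrary and the total throughput is the only feedback.

For $n$ links and $c$ channels, the regret guarantee of their algorithm \textsc{ColorBand-2} is at best of order $n^2\sqrt{cT\log c}$. Later work placed this rate in a general picture. If actions consist of at most $m$ out of $d$ items, regret $O(m^{3/2}\sqrt{dT(1+\log(d/m))})$ is achievable \cite{BCK,ABL}, and regret $\Omega(m^{3/2}\sqrt{dT})$ is unavoidable for the standard action sets \cite{Ito19}. For $n$ mutually interfering links and $n$ channels, this leaves the range from $n^{5/2}\sqrt T$ to $n^{5/2}\sqrt{T\log n}$. We show that the lower end is the truth. Our contributions are as follows.
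\begin{itemize}
\item For spectrum allocation:\\
(a) Under full interference, the minimax regret is $\Theta(\min(n,c)^{3/2}\sqrt{ncT})$.\\
(b) For every conflict graph of average degree $\Delta$, it is $O(n^2\sqrt{(c+\Delta\log c)T})$. This improves the known order whenever $\Delta=o(c)$, and it is tight when $\Delta\le c/(1+\log c)$.
\item For generic combinatorial bandits: the regret is $O(m^{3/2}\sqrt{dT})$ for the matchings or perfect matchings of any bipartite graph, and for the independent sets or bases of any matroid. With the lower bounds of \cite{Ito19}, this settles the rate for rankings and for $m$-sets with $m\le d/2$.
\end{itemize}
These results concern the order of the minimax regret. The constant in (a) is large, and the policies are not claimed to run in polynomial time.

\medskip\noindent{\bf Related work.}
Under semi-bandit feedback, the adversarial rate is $\sqrt{mdT}$ \cite{ABL}, and asymptotically optimal stochastic policies are studied in \cite{CCG}. Under bandit feedback, the upper bounds of \cite{CL,BCK,CTPL} use Shannon entropy, which is the source of the logarithm. Cohen, Hazan and Koren \cite{CHK} obtained the exponent $3/2$ in the lower bound by correlating the rewards of the items, and Ito et al.\ \cite{Ito19} removed a factor $\sqrt{\log T}$ from their bound. The remaining gap still appears, even for $m$-sets, in the recent summary \cite{CP}. Against an \emph{adaptive} adversary, Bacchiocchi, Cesari and Colomboni \cite{BCC} show that the logarithm is necessary in high-probability bounds for $m$-sets. Their algorithm also relies on a covariance estimate, which is specific to $m$-sets.

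For $m=1$, Audibert and Bubeck \cite{AB} removed the logarithm with what is now called Tsallis entropy. The closest earlier upper bound is that of Ito et al.\ \cite{Ito25}, who do the same for paths in a directed acyclic graph. This covers networks without interference, where links can be sampled independently. Interference rules out such sampling, and this is the difficulty addressed here.

We use the information ratio of Russo and Van Roy \cite{RV}, its transfer to adversarial problems by minimax duality \cite{BDKP}, and its extension to general potentials \cite{LS}. Coordinate-wise potentials and a separate treatment of rare items appear, for semi-bandit feedback, in \cite{BS}. Our roundings use three external results, stated where they are needed: negatively correlated matroid rounding \cite{CVZ}, the Schrijver--Gurvits permanent inequality \cite{Sch,Gur}, and a reweighting theorem for leverage scores \cite{CLM}.

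\section{Models and Objectives}

\subsection{Network and interference model}

The model is that of \cite{LPT}. The links $i\in[n]$ are the vertices of a conflict graph $G$. An allocation $M\in\{0,1\}^{n\times c}$ gives each link at most one channel, and never gives the same channel to adjacent links. Let $\M$ be the set of allocations. \emph{Full interference} means that $G$ is complete, so that $\M$ is the set of matchings of $K_{n,c}$. Define
\[
\Delta=\frac1n\sum_{i\in[n]}\min(\deg(i),c).
\]
This is at most the average degree, and all our bounds hold with this smaller quantity.

In the generic problem, $\Ec$ is a set of $d$ items, and $\M\subset\{0,1\}^{\Ec}$ is a nonempty set of vectors with at most $m$ ones, for an integer $1\le m\le d$. For spectrum allocation the items are the (link, channel) pairs. Throughout,
\[
\lambda=m/d,\qquad L=1+\log(d/m).
\]
Then $\log|\M|\le mL\le d$.

\subsection{Rewards and objectives}

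The rewards $r(1),\dots,r(T)\in[0,1]^{\Ec}$ are fixed in advance. In slot $t$, a policy $\pi$ selects $M(t)\in\M$, possibly at random, and observes only the inner product $M(t)\bullet r(t)$. The minimax regret is
\[
R^\star(T)=\inf_\pi\ \sup_{r(1),\dots,r(T)}\Big(\max_{M\in\M}\sum_{t=1}^T M\bullet r(t)-\E\sum_{t=1}^T M(t)\bullet r(t)\Big).
\]

We write $x(S)=\sum_{e\in S}x_e$, and $x_S$ for the vector $x$ with the coordinates outside $S$ set to zero. The matrix $\diag_S(x_e)$ is $\diag(x_S)$. For $C\succeq0$, $C^+$ is the pseudo-inverse and $\|v\|_C^2=v^\top Cv$. Entropy is denoted by $H$. The increasing function $\eta(s)=s+s\log(1/s)$ on $[0,1]$ bounds the entropy of a Bernoulli variable of mean $s$.

\section{Randomized Static Allocation}

A \emph{rounding} of a point $x$ in the convex hull $Co(\M)$ is a random $A\in\M$ with $\E A=x$. All roundings of $x$ earn the same expected reward, but those with larger covariance reveal more about $r$. Ideally $\Cov(A)$ would dominate a multiple of $\diag(x)$. A weaker requirement is enough: we may ignore very rare items, discount some others, and give up a few directions.

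Let $J(x)=\{e:x_e\ge\lambda/L^2\}$. For $\kappa\in(0,1]$ and $\rho\ge0$, we say that $\M$ has \emph{property $P(\kappa,\rho)$} if every $x\in Co(\M)$ admits a rounding $A$, weights $w_e\in[1,L]$ and a matrix $N\succeq0$ of rank at most $\rho$ such that
\begin{equation}\label{eq:P}
\Cov(A)+N\succeq\kappa\,\diag_{J(x)}(x_e/w_e),
\qquad \sum_{e\in J(x)}w_e\sqrt{x_e}\le3\sqrt{md}.
\end{equation}
For $w\equiv1$ the second condition follows from Cauchy--Schwarz. Hence every $\M$ has property $P(1,d)$. Our aim is to make $\rho$ of order $d/L$ with $\kappa$ constant.

\begin{proposition}\label{prop:match}
Let $\M$ be the set of matchings of a bipartite multigraph, or the set of those lying on a given face of its matching polytope. If $L\ge2^{15}$, then $\M$ has property $P(2^{-13},3d/L)$.
\end{proposition}

\begin{proposition}\label{prop:graph}
For every conflict graph, with $m=n$ and $d=nc$, the set of allocations has property $P(1/8,\,n(16\Delta+24))$.
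\end{proposition}

\begin{proposition}\label{prop:matroid}
The independent sets of a matroid, and its bases, have property $P(1/2,8m)$.
\end{proposition}

The first two propositions are proved in Appendices \ref{app:match} and \ref{app:graph}. All three proofs use the following observation. A symmetric matrix $K$ supported on $S\times S$ has at most $\|K\|_F^2/\theta^2$ eigenvalues below $-\theta<0$. Therefore
\begin{equation}\label{eq:frob}
K+N\succeq-\theta\,\diag_S(1)\quad\text{for some $N\succeq0$ of rank at most }\|K\|_F^2/\theta^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:matroid}]
Every point of the independence or base polytope of a matroid has a rounding with $\E A_eA_f\le x_ex_f$ for $e\ne f$ \cite{CVZ}. Its covariance $C$ satisfies $-x_ex_f\le C_{ef}\le0$ for $e\neq f$. The entries of $C$ have a nonnegative sum, so $\sum_{e\ne f}|C_{ef}|\le\tr C\le m$. On the support of $x$, put $K=\diag(x)^{-1/2}C\diag(x)^{-1/2}-I$. Then
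\[
\|K\|_F^2\le\sum_ex_e^2+\sum_{e\ne f}|C_{ef}|\le2m .
\]
Apply (\ref{eq:frob}) with $\theta=1/2$, and take $w\equiv1$.
\end{proof}

\section{Adversarial Bandit Problem}

\subsection{Regret lower bound}

The lower bounds of \cite{CHK,Ito19} concern actions of a fixed size. Here a policy may silence links in order to obtain a cleaner measurement. Appendix \ref{app:lower} adapts the correlated-reward idea of those papers to this situation.

\begin{theorem}\label{th:lower}
Let $c\ge2$, and suppose that $k\ge 1$ links induce a subgraph of $G$ with maximum degree less than $c/2$. Then $R^\star(T)\ge k^2\sqrt{cT}/576$ for all $T\ge k^6c$.
\end{theorem}

\subsection{Minimax regret}

The next theorem is our main result.

\begin{theorem}\label{th:main}
The following hold for all $T\ge1$.
\begin{itemize}
\item[(a)] If $\M$ is the set of matchings of a bipartite multigraph, or of those on a face of its matching polytope, then $R^\star(T)\le725\,m^{3/2}\sqrt{dT}$.
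\item[(b)] For spectrum allocation with any conflict graph, $R^\star(T)\le25\,n^2\sqrt{(c+\Delta(1+\log c))T}$.
\item[(c)] If $\M$ is the set of independent sets or of bases of a matroid, then $R^\star(T)\le13\,m^{3/2}\sqrt{dT}$.
\end{itemize}
\end{theorem}

Under full interference, part (a) applies with $m=\min(n,c)$ and $d=nc$. Links and channels then play symmetric roles, so we may assume $n\le c$ and take $k=\lceil n/2\rceil$ in Theorem \ref{th:lower}. For $nc\ge2$ and $T\ge m^6\max(n,c)$, we obtain
\[
\tfrac1{2304}\,\min(n,c)^{3/2}\sqrt{ncT}\ \le\ R^\star(T)\ \le\ 725\,\min(n,c)^{3/2}\sqrt{ncT}.
\]
Part (a) also applies when $G$ is a disjoint union of cliques, by matching links to (clique, channel) pairs.

For a general graph, suppose that $c\ge2$ and $\Delta\le c/(1+\log c)$. Then at least $2n/5$ links have degree less than $c$. Take a maximum cut of the subgraph they induce. Its larger side has at least $n/5$ links and maximum degree less than $c/2$. Theorem \ref{th:lower} and part (b) thus give $R^\star(T)=\Theta(n^2\sqrt{cT})$ for $T\ge n^6c$.

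\subsection{The \textsc{RoundedPosterior} Algorithm}

We first suppose that the reward sequence is drawn from a known prior with finite support. Let $M^\star$ be the best static action for that sequence, with ties broken by a fixed rule. Algorithm \ref{alg} mixes posterior sampling with a rounding of the posterior mean. The prior is removed at the end of the analysis.

\begin{algorithm}[ht]
\caption{\textsc{RoundedPosterior}}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Let $p_t$ be the law of $M^\star$ given $(M(s),B(s))_{s<t}$, and let $x$ be its mean.
\STATE With probability $1/2$ draw $M(t)$ from $p_t$. Otherwise draw it from the rounding of $x$ in (\ref{eq:P}).
\STATE Observe $M(t)\bullet r(t)$, and record only a Bernoulli bit $B(t)$ of mean $M(t)\bullet r(t)/m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:gen}
If $\M$ has property $P(\kappa,\rho)$, then
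\[
R^\star(T)\le2m\sqrt{mT\,(16d/\kappa+\rho L)} .
\]
\end{theorem}

The logarithm thus multiplies only the rank $\rho$, and the trivial property $P(1,d)$ recovers the known rate. Theorem \ref{th:main} follows. For (a), use Proposition \ref{prop:match} if $L\ge2^{15}$ and $P(1,d)$ otherwise. In both cases $16d/\kappa+\rho L\le(2^{17}+3)d$. For (b), use Proposition \ref{prop:graph} and $L=1+\log c\le c$. For (c), use Proposition \ref{prop:matroid} and $mL\le d$.

\medskip\noindent{\bf Proof of Theorem \ref{th:gen}.}
For a law $p$ on $\M$ with mean $x$, and $M^\star\sim p$, define
\begin{equation}\label{eq:F}
F(p)=\sum_{e}\sqrt{\lambda x_e}+\frac{H(M^\star)}L+\min_{S\subset\Ec}\big\{L\,H(M^\star_S)+2\lambda|\Ec\setminus S|\big\}.
\end{equation}
The three terms are at most $m$, $m$ and $2m$ (take $S=\emptyset$), so $0\le F\le4m$. They will pay, respectively, for the well-conditioned directions, the $\rho$ exceptional directions, and the rare items.

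Fix a slot and condition on the past. Write $r=r(t)$ and $J=J(x)$, and let $S$ attain the minimum in $F(p_t)$. If $e\notin J$, then
\[
L\,H(M_e^\star)<L\,\eta(\lambda/L^2)=\lambda(L+2\log L)/L\le2\lambda .
\]
By subadditivity of entropy, such an item belongs to $S$. Hence $J^c\subset S$.

Let $C=\Cov(M(t))$, and put
\[
\xi=M^\star-x,\qquad\delta=\E[r\mid M^\star]-\E r,\qquad\delta^e=\E[\delta\mid M^\star_e=1]\quad(e\in J).
\]
The action $M(t)$ has mean $x$ and is independent of $(M^\star,r)$. The expected regret in this slot is therefore $g_t=\E[\xi\bullet\delta]$. Define
\[
I_1=\sum_{e\in J}\sqrt{\lambda x_e}\,\|\delta^e\|_C^2,\qquad I_2=\E\|\delta\|_C^2,\qquad I_3=\E\big\|\E[\delta\mid M^\star_S]\big\|_C^2 .
\]

\begin{lemma}\label{lem:drop}
$m^2\big(F(p_t)-\E F(p_{t+1})\big)\ge I_1/2+2I_2/L+2LI_3$.
\end{lemma}

\begin{proof}
Let $W$ be a function of $M^\star$. Given $M(t)$, conditioning on $W$ changes the mean of $B(t)$ by $M(t)\bullet\E[\delta\mid W]/m$. The expected decrease in the entropy of $W$ is the mutual information of $W$ and $B(t)$ given $M(t)$. By Pinsker's inequality and $\E M(t)M(t)^\top\succeq C$, it is at least $2m^{-2}\E\|\E[\delta\mid W]\|_C^2$. Apply this to $W=M^\star$ and to $W=M^\star_S$, and use the same set $S$ to bound the minimum in $F(p_{t+1})$ from above. This gives the last two terms.

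Now let $e\in J$. Given $M(t)$, let $u$ and $v$ be the means of $B(t)$ with and without conditioning on $M_e^\star=1$. By Bayes' rule, the new marginal $x'_e$ satisfies
\[
\E\sqrt{x'_e}=\sqrt{x_e}\;\E\big[\sqrt{uv}+\sqrt{(1-u)(1-v)}\big]\le\sqrt{x_e}\,\big(1-\tfrac12\E(u-v)^2\big).
\]
Since $u-v=M(t)\bullet\delta^e/m$, this gives the first term. The items outside $J$ contribute a nonnegative decrease by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:reg}
$|g_t|\le\sqrt{6dI_1/\kappa}+\sqrt{2\rho I_2}+\sqrt{8dLI_3/\kappa}$.
\end{lemma}

\begin{proof}
We have $C=\frac12\Cov(M^\star)+\frac12\Cov(A)$. Put $\bar C=C+N/2$ and $\Gamma=C\bar C^+$. Since $\bar C^+C\bar C^+\preceq\bar C^+$, all vectors $u,v$ satisfy
\begin{equation}\label{eq:cs}
|\Gamma v\bullet u|\le\|v\|_{\bar C^+}\|u\|_C .
\end{equation}
Also $\|v\|^2_{\bar C^+}\le\sup_u(2u\bullet v-u^\top\bar Cu)$. Hence (\ref{eq:P}) gives, for $v$ supported on $J$,
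\begin{equation}\label{eq:inv}
\|v\|_{\bar C^+}^2\le\frac2\kappa\sum_{e\in J}\frac{w_ev_e^2}{x_e}.
\end{equation}
We decompose $\xi=\Gamma\xi_J+(\xi-\Gamma\xi)+\Gamma\xi_{J^c}$ and bound the three contributions to $g_t$.

For the first, note that $\E[\xi_e\delta]=x_e\delta^e$. Applying (\ref{eq:cs}) and (\ref{eq:inv}) to coordinate vectors,
\[
|\E[\Gamma\xi_J\bullet\delta]|\le\sum_{e\in J}\sqrt{\frac{2w_ex_e}\kappa}\,\|\delta^e\|_C
\le\Big(\frac2\kappa\sum_{e\in J}w_e\sqrt{x_e/\lambda}\Big)^{1/2}I_1^{1/2}\le\sqrt{6dI_1/\kappa}.
\]

For the second, let $\Pi$ be the orthogonal projection onto the range of $C$. Since $\E\xi\xi^\top\preceq2C$, we can write $\xi=C^{1/2}\zeta$ with $\E\zeta\zeta^\top\preceq2\Pi$. Then $\xi-\Gamma\xi=C^{1/2}Q\zeta$, where $Q=\Pi-C^{1/2}\bar C^+C^{1/2}$ satisfies $0\preceq Q\preceq\Pi$. Moreover,
\[
C^{1/2}QC^{1/2}=C-C\bar C^+C=\tfrac12N\bar C^+C,
\]
so $Q$ has rank at most $\rho$. Thus $\E\|Q\zeta\|_2^2\le2\rho$, and $|\E[(\xi-\Gamma\xi)\bullet\delta]|\le\sqrt{2\rho I_2}$.

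For the third, $\xi_{J^c}$ is a function of $M^\star_S$, so we may replace $\delta$ by $\E[\delta\mid M_S^\star]$. We have $\E\|\xi\|_{\bar C^+}^2\le2\tr(\bar C^+C)\le2d$, and $\E\|\xi_J\|^2_{\bar C^+}\le2dL/\kappa$ by (\ref{eq:inv}). Hence $\E\|\xi_{J^c}\|^2_{\bar C^+}\le8dL/\kappa$, and (\ref{eq:cs}) gives the last term.
\end{proof}

By the two lemmas and Cauchy--Schwarz,
\[
g_t^2\le m^2(16d/\kappa+\rho L)\big(F(p_t)-\E F(p_{t+1})\big).
\]
Take full expectations and sum over $t$. Since $0\le F\le4m$, the regret averaged over the prior is at most
\[
\Big(T\sum_t\E g_t^2\Big)^{1/2}\le2m\sqrt{mT(16d/\kappa+\rho L)}.
\]

It remains to remove the prior. There are finitely many deterministic rules that map the past bits to an action. For any prior, Algorithm \ref{alg} is a mixture of such rules. Consider the game in which one player chooses a rule, the other chooses a reward sequence, and the payoff is the expected regret. Payoffs are bounded and the first player has finitely many strategies. By the minimax theorem, the smallest worst-case regret of a mixture of rules equals the supremum, over finitely supported priors, of the smallest average regret. The bound above applies to this supremum. \hfill$\Box$

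\subsection{Implementation}

The policy behind Theorem \ref{th:gen} is an optimal mixed strategy of the game just described. It depends only on $\M$ and $T$, but the game has exponential size. We do not know how to obtain the same rates in polynomial time. One obstacle is that the last two terms of (\ref{eq:F}) involve the entropy of a distribution on all of $\M$.

\section{Conclusion}

We have determined the minimax regret of spectrum allocation with bandit feedback, up to universal constants, under full interference and for all conflict graphs with $\Delta\le c/(1+\log c)$. The same argument removes the logarithmic factor for all bipartite matching and matroid constraints. It does not remove it for arbitrary dense conflict graphs or arbitrary action sets. These cases, and the design of efficient policies with the optimal rate, remain open.

\appendix

\section{Proof of Proposition \ref{prop:match}}\label{app:match}

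Fix $x\in Co(\M)$. There are five steps. Step 1 makes the graph small. Step 2 confines a given set $S$ of edges to about $2x(S)$ random vertices, while keeping its mass spread over many edges. Step 3 perturbs such a spread vector without changing the load of any vertex. Step 4 combines the two, and Step 5 repeats the construction on the edges for which it failed.

\paragraph{\underline{Step 1}.}
The \emph{load} of a vertex is the sum of $x_e$ over its edges. Merge two vertices on the same side whenever their loads sum to at most one, keeping parallel edges. When no merge is possible, any two loads on the same side sum to more than one. Since $x(\Ec)\le m$, each side then has at most $2m$ vertices. Add isolated vertices until each side has exactly $2m$. The two sides have the same total load, so we can add auxiliary edges that extend $x$ to a fractional perfect matching.

Deleting the auxiliary edges from a perfect matching gives a matching of the original graph. A random matching with mean $x$ lies almost surely on every face that contains $x$. It therefore suffices to construct random perfect matchings of the new graph with mean $x$. Below, $S$ always denotes a set of original edges with $x_e>0$.

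\paragraph{\underline{Step 2}.}
Let $\beta(s)=s\log(1/s)+(1-s)\log(1-s)$, so that
\begin{equation}\label{eq:beta}
s\log(1/s)-s\le\beta(s)\le s\log(1/s).
\end{equation}
The Schrijver--Gurvits inequality \cite{Sch,Gur} states that, for a positive square matrix $W$ and a doubly stochastic matrix $y$ of the same size,
\[
\log\per W\ge\sum_{a,b}\big(y_{ab}\log W_{ab}+\beta(y_{ab})\big).
\]
By convex duality, the largest entropy of a random permutation matrix with mean $y$ is $\inf_W(\log\per W-\sum y_{ab}\log W_{ab})$. Hence a fractional perfect matching $y$ has a rounding of entropy at least $\sum_e\beta(y_e)$.

This remains true with parallel edges. Round the aggregated matrix, and then choose among parallel edges independently, in proportion to $y_e$. The added entropy converts the terms $s\log(1/s)$ exactly. The function $(1-s)\log(1-s)$ is convex and vanishes at $0$, so it is superadditive, which handles the other terms.

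We also need that every probability vector $q$ satisfies
\begin{equation}\label{eq:row}
\sum_k\beta(q_k)=\sum_{k:q_k>0}q_k\log\frac{\prod_{l\ne k}(1-q_l)}{q_k}\ge0,
\end{equation}
because $\prod_{l\neq k}(1-q_l)\ge1-\sum_{l\ne k}q_l=q_k$.

\begin{lemma}\label{lem:spread}
Let $\mu=x(S)>0$. There are a random fractional perfect matching $z$ and a random vertex set $U$, taking finitely many values, such that $\E z=x$, $\E|U|=2\mu$, every $e\in S$ with $z_e>0$ has both ends in $U$, and
\[
\sum_{e\in S}\E\, z_e\log(z_e/x_e)\le\mu\big(4+3\log(2m/\mu)\big).
\]
\end{lemma}

\begin{proof}
Consider the polytope of fractional perfect matchings $y$ with $y_S=x_S$. At an extreme point, the edges outside $S$ with $y_e>0$ form a forest, since otherwise $y$ could be perturbed in both directions along an even cycle. Let $Y$ be a random extreme point with mean $x$. Given $Y$, let $M$ be a rounding of $Y$ with entropy at least $\sum_e\beta(Y_e)$. Let $U$ be the set of vertices covered by $M_S$, and put $z=\E[M\mid Y,U]$. The first three claims follow.

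For a vertex $a$, let $s_a$ be its load under $x_S$. Put $\ell=\log(2m/\mu)$. By concavity, $\sum_as_a\log(1/s_a)\le\mu\ell$ on each side. At each left vertex $a$, apply (\ref{eq:row}) to the probability vector formed by $s_a$ and the values $Y_e$ of its edges outside $S$. With (\ref{eq:beta}), this gives
\[
H(M\mid Y)\ge\sum_{e\in S}\beta(x_e)-\sum_{a\text{ left}}\beta(s_a)\ge\sum_{e\in S}x_e\log(1/x_e)-\mu-\mu\ell .
\]
A forest has at most one matching that covers exactly a given vertex set. Hence $(Y,U)$ determines $M$ outside $S$. Since $\PP(a\in U)=s_a$,
\[
H(M\mid Y)\le H(U)+H(M_S\mid Y,U)\le2\mu(1+\ell)+\mu+\sum_{e\in S}\E\, z_e\log(1/z_e).
\]
Comparing the two displays proves the lemma.
\end{proof}

\paragraph{\underline{Step 3}.}
The next lemma concerns arbitrary linear constraints.

\begin{lemma}\label{lem:diff}
Let $v\ge0$ be a vector with support $V$, let $B$ be a matrix with $k$ rows, and let $\tau>0$. Suppose that $\mathcal P=\{u\in\mathbb R_+^V:Bu=Bv\}$ is bounded. There are a finitely supported random $Z\in\mathcal P$ with mean $v$, a vector $0\le y\le v$, and a symmetric matrix $K$ on $V\times V$ such that
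\[
\Cov(Z)\succeq\frac\tau2(\diag(y)+K),\qquad\sum_e(v_e-y_e)\le4\tau k,\qquad\|K\|_F\le4\sqrt k\,\|v\|_\infty .
\]
\end{lemma}

\begin{proof}
The leverage scores of a matrix are the diagonal entries of the orthogonal projection onto its column space. Theorem 2 of \cite{CLM} states the following. Given a matrix with $k$ columns and a positive target for each row, one can multiply the rows by factors in $[0,1]$ so that each leverage score is at most its target, and the targets of the modified rows sum to at most $k$.

For $u\in\mathcal P$, apply this to the rows $\sqrt{u_e}\,B_{\cdot e}^\top$ with $u_e>0$, with targets $u_e/(4\tau)$. We obtain $0\le\omega=\omega(u)\le u$ such that the projection $\Pi$ onto the column space of $\diag(\sqrt\omega)B^\top$ satisfies
\[
\Pi_{ee}\le u_e/(4\tau),\qquad\text{and}\qquad\sum_e(u_e-\omega_e)\le4\tau k .
\]
Put $\Sigma(u)=\tau\diag(\sqrt\omega)(I-\Pi)\diag(\sqrt\omega)\succeq0$. Vectors in its range lie in $\ker B$ and vanish wherever $u$ does. Put $R_{ef}(u)=\Pi_{ef}\sqrt{\omega_e\omega_f/(u_eu_f)}$, or $0$ if $u_eu_f=0$. Since $\sum_f\Pi_{ef}^2=\Pi_{ee}$,
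\begin{equation}\label{eq:R}
\Sigma_{ef}=\tau\omega_e1_{e=f}-\tau\sqrt{u_eu_f}\,R_{ef},\qquad\sum_fR_{ef}^2\le\frac{\omega_e}{4\tau},\qquad\sum_{e,f}R_{ef}^2\le k .
\end{equation}

Let $Z$ range over the finitely supported random points of $\mathcal P$ with mean $v$. Their covariances form a compact set, namely a slice of the convex hull of $\{(u,(u-v)(u-v)^\top):u\in\mathcal P\}$. The matrices $\Cov(Z)-\E\Sigma(Z)$ form a convex set, and we claim that its closure contains $0$.

Otherwise there is a symmetric $W$ with $\tr(W\Cov(Z))<\tr(W\E\Sigma(Z))$ for all $Z$. Choose $Z$ to maximize the left side. The maximum is nonnegative, since $Z\equiv v$ is allowed, so $\tr(W\E\Sigma(Z))>0$. Given $Z$, draw a centred, finitely supported $h$ with covariance $\Sigma(Z)$. For small $\epsilon>0$, the point $Z+\epsilon h$ lies in $\mathcal P$ and has covariance $\Cov(Z)+\epsilon^2\E\Sigma(Z)$. This contradicts maximality and proves the claim.

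Take a sequence along which $\Cov(Z)-\E\Sigma(Z)\to0$, and a subsequence along which
\[
\Cov(Z)\to C,\qquad\E\omega(Z)\to y,\qquad\big(\E R_{ef}(Z)^2\big)^{1/2}\to\sigma_{ef}.
\]
By compactness, $C$ is the covariance of an admissible random point. The vector $y$ has the required properties. Let $X=\tau\diag(y)-C$. By (\ref{eq:R}) and Cauchy--Schwarz, $X_{ee}\ge0$ and
\[
|X_{ef}|\le\tau\sigma_{ef}\sqrt{v_ev_f+C_{ef}}\le\tau\sigma_{ef}\sqrt{v_ev_f}+\tau\sigma_{ef}\sqrt{|C_{ef}|}.
\]
For $e\ne f$ we have $|C_{ef}|=|X_{ef}|$, so the last term is at most $(|X_{ef}|+\tau^2\sigma_{ef}^2)/2$. For $e=f$ we have $C_{ee}\le\tau y_e$, so it is at most $\tau y_e/4+\tau^2\sigma_{ee}^2$. Hence $X=X'+X''$ for symmetric matrices with
\[
|X'_{ef}|\le2\tau\sigma_{ef}\sqrt{v_ev_f},\qquad|X''_{ef}|\le\tau^2\sigma_{ef}^2+\tfrac\tau4y_e1_{e=f}.
\]
By (\ref{eq:R}), the absolute values in row $e$ of $X''$ sum to at most $\tau y_e/2$. Diagonal dominance gives $X''\preceq\frac\tau2\diag(y)$, and so $C\succeq\frac\tau2\diag(y)-X'$. Take $K=-2X'/\tau$ and use $\sum_{e,f}\sigma_{ef}^2\le k$.
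\end{proof}

\paragraph{\underline{Step 4}.}
Suppose that $x_e\le\lambda L$ on $S$ and that $\mu=x(S)\ge m/L^3$. We construct a rounding $A$ of $x$, a vector $0\le y\le x_S$ and a symmetric $K$ supported on $S\times S$ with
\begin{equation}\label{eq:local}
\Cov(A)\succeq2^{-10}(\diag(y)+K),\qquad\sum_{e\in S}(x_e-y_e)\le\frac\mu{32},\qquad\|K\|_F\le\frac{\lambda\sqrt d}{L^4}.
\end{equation}
Draw $(z,U)$ from Lemma \ref{lem:spread}. Let $v_e=z_e$ if $e\in S$ and $z_e\le\lambda^{-1/4}x_e$, and let $v_e=0$ otherwise. The quantity $z_e\log(z_e/x_e)-z_e+x_e$ is nonnegative, and it is at least $z_e(L-5)/4$ when $z_e>\lambda^{-1/4}x_e$. Since $L\ge2^{15}$,
\[
\sum_{e\in S}(x_e-\E v_e)\le\frac{4(7+9\log L)}{L-5}\,\mu\le\frac\mu{64}.
\]
Given $(z,U)$, apply Lemma \ref{lem:diff} to $v$, with $\tau=2^{-9}$ and with $B$ the rows of the vertex--edge incidence matrix indexed by $U$. Then $z-v+Z$ is a fractional perfect matching. Round it to a perfect matching $A$ with the same conditional mean, using the Birkhoff--von Neumann theorem.

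Let $y$ and $K$ be the averages over $(z,U)$ of the objects given by Lemma \ref{lem:diff}. The law of total covariance gives the first claim in (\ref{eq:local}). The second follows from $4\tau\E|U|=\mu/64$. For the third, $\|v\|_\infty\le\lambda^{3/4}L$ and $\E\sqrt{|U|}\le\sqrt{2\lambda d}$, so
\[
\|K\|_F\le\lambda\sqrt d\cdot4\sqrt2\,\lambda^{1/4}L\le\lambda\sqrt d/L^4,
\]
because $\lambda=\exp(1-L)$ and $L\ge2^{15}$.

\paragraph{\underline{Step 5}.}
Start from $S_0=\{e\in J(x):x_e\le\lambda L\}$. While $x(S_j)\ge m/L^3$, apply Step 4 to $S_j$ to obtain $A^j,y^j,K^j$, and set
\[
S_{j+1}=\{e\in S_j:y_e^j<x_e/2\}.
\]
By (\ref{eq:local}), $x(S_j)\le16^{-j}m$. The process therefore stops at some index $q$, and $2^j\le L$ for all $j<q$. Items of $J(x)$ have mass at least $\lambda/L^2$, so $|S_q|\le d/L$. The set $X=S_q\cup\{e\in\Ec:x_e>\lambda L\}$ thus has at most $2d/L$ elements.

Put $w_e=2^j$ on $S_j\setminus S_{j+1}$ for $j<q$, and $w_e=1$ on $X$. Then
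\[
\sum_{e\in J(x)}w_e\sqrt{x_e}\le\sqrt{md}+\sum_{j\ge0}2^j\sqrt{16^{-j}md}=3\sqrt{md}.
\]
Let $A$ equal $A^j$ with probability $2^{-j-1}$ for $j<q$, and any rounding of $x$ with the remaining probability. Put $K=\sum_j2^{-j-1}K^j$. By (\ref{eq:local}),
\[
2^{10}\Cov(A)+\diag_X(x_e/4)\succeq\diag_{J(x)}\Big(\frac{x_e}{4w_e}\Big)+K,\qquad\|K\|_F\le\frac{\lambda\sqrt d}{L^4}.
\]
Apply (\ref{eq:frob}) to $K$ with $\theta=\lambda/(8L^3)$, which is at most $x_e/(8w_e)$ on $J(x)$. The added rank is at most $64d/L^2\le d/L$. This proves (\ref{eq:P}) with $\kappa=2^{-13}$ and $\rho=3d/L$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:graph}}\label{app:graph}

Let $M$ be any rounding of $x$. We let links change channel at random, with equal probability flows in opposite directions so that the mean is preserved.

Fix a link $i$ and drop it from the notation. Consider only the channels with $x_j=x_{ij}>0$, and put $g=8\deg(i)+4$. If there are fewer than $g$ such channels, the link does nothing, and we include its block of $\diag(x)$ in $N$. Otherwise let $a$ be the $g$-th largest of the $x_j$, and set
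\[
v_j=\min(x_j,a),\qquad s=\sum_jv_j,\qquad\pi_j=v_j/s\le1/g .
\]
The link proposes a channel with law $\pi$, independently of $M$ and of the other links.

A channel is \emph{blocked} at $i$ if a neighbour of $i$ uses it in $M$ or proposes it. Let $b(j,j')=\PP(j'\text{ is blocked}\mid M_{ij}=1)$ for $j'\ne j$, and let $b(j,j)=1$. Then $\sum_{j'}b(j,j')\le2\deg(i)+1=g/4$. Define the symmetric matrix
\[
\Phi_{jj'}=\frac{v_jv_{j'}}{2s}\big(1-\max\{b(j,j'),b(j',j)\}\big).
\]
If the link uses $j$ and proposes an unblocked $j'\ne j$, it moves to $j'$ with probability
\[
\frac{\Phi_{jj'}}{x_j\pi_{j'}(1-b(j,j'))}\le\frac12,
\]
using a fresh coin. Let $A$ be the outcome of all the moves. It is feasible, since a link that moves avoids both possible channels of each neighbour. The overall probability of a move from $j$ to $j'$ is $\Phi_{jj'}$, so $\E A=x$ by symmetry.

Given $M$ and the proposals, the moves are independent. By the law of total covariance, $\Cov(A)$ dominates the block-diagonal matrix whose block for link $i$ is
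\[
\frac12\sum_{j\ne j'}\Phi_{jj'}(\mathbf 1_j-\mathbf 1_{j'})(\mathbf 1_j-\mathbf 1_{j'})^\top=\diag(\phi)-\Phi,\qquad\phi_j=\sum_{j'}\Phi_{jj'},
\]
where $\mathbf 1_j$ is a coordinate vector. Let $\gamma_j=\sum_{j'}\pi_{j'}b(j',j)$. Then $\phi_j\ge\frac{v_j}2(\frac34-\gamma_j)$ and $\sum_j\gamma_j\le g/4$. At most $g$ channels have $\gamma_j>1/4$, and at most $g$ have $v_j<x_j$. All the others satisfy $\phi_j\ge x_j/4$. Moreover,
\[
\|\diag(x)^{-1/2}\,\Phi\,\diag(x)^{-1/2}\|_F^2\le\sum_{j,j'}\frac{v_jv_{j'}}{4s^2}=\frac14 .
\]
Apply (\ref{eq:frob}) to the negative of this normalized matrix, with $\theta=1/8$. The block then dominates $\diag(x)/8$ after adding a positive semidefinite matrix of rank at most $2g+16=16\deg(i)+24$. This rank is also at most $c$, the size of the block. Summing over links proves (\ref{eq:P}) with $w\equiv1$. \hfill$\Box$

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

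Give zero reward to all but the $k$ chosen links, and ignore the others. Put $\epsilon=\frac k{12}\sqrt{c/T}\le1/(12k^2)$. Under a reference law, let $U$ be uniform on $[0,1]$ and, given $U$, let the $r_e$ be independent Bernoulli variables of mean $U$. For a set $Q$ of at most $k$ (link, channel) pairs, let $\PP_Q$ have density
\[
1+\epsilon\sum_{e\in Q}(r_e-U)\ge\tfrac12
\]
with respect to this law. Slots are independent. Then $\E_Qr_e=\frac12+\frac\epsilon61_{e\in Q}$.

Consider an allocation with $a\ge1$ active links and $o$ pairs in $Q$, and let $Y$ be its reward. Under the reference law, $Y$ is uniform on $\{0,\dots,a\}$. The conditional mean of $r_e-U$ given $Y$ is $\frac Ya-\frac{Y+1}{a+2}$ for a selected pair, and zero for any other pair. Therefore
\[
\PP_Q(Y=y)=\frac1{a+1}\Big(1+\epsilon o\,\frac{2y-a}{a(a+2)}\Big).
\]
The KL divergence between the laws for overlaps $o$ and $o+1$ is at most their $\chi^2$ divergence, and hence at most $2\epsilon^2/(a+2)^2$.

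Let $M^\star$ be a uniformly random proper $c$-colouring of the $k$ links, and draw the rewards from $\PP_{M^\star}$. Relative to $M^\star$, a slot has expected cost $\frac{k-a}2+\frac\epsilon6(k-o)\ge0$. Call a slot \emph{short} if $a<k/2$. Modify the policy as follows: when it is about to exceed $T/k^2$ short slots, it switches for good to a fixed colouring of all $k$ links. On that event the original policy pays at least $T/(4k)$, while the modified policy pays at most $\epsilon kT/6\le T/(4k)$ after the switch. The modification thus at most doubles the expected cost.

Fix a link $i$ and the set $Q$ of pairs that $M^\star$ assigns to the other links. The channel of $i$ is then uniform on a set of $c'>c/2$ channels, so $c'\ge2$. Let $D_j$ be the KL divergence from the law of the modified policy's history under $\PP_Q$ to its law under $\PP_{Q\cup\{(i,j)\}}$. Only the slots in which $(i,j)$ is selected contribute. By the chain rule,
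\[
\sum_jD_j\le2\epsilon^2\Big(\frac{4T}{k^2}+\frac T{4k^2}\Big)\le\frac c{16}.
\]
By Pinsker's and Jensen's inequalities, the expected fraction of slots in which $i$ uses its channel in $M^\star$ is at most
\[
\frac1{c'}+\sqrt{\frac c{32c'}}\le\frac34 .
\]
The modified policy therefore has expected cost at least $\epsilon kT/24$, and the original policy at least $\epsilon kT/48=k^2\sqrt{cT}/576$. The best static allocation earns at least as much as $M^\star$, so some fixed reward sequence forces this much regret. \hfill$\Box$

\end{document}
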